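# Local Inference in Bayesian Networks: A Complete Criterion for Three Sub-Models and Undecidability for Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Local inference answers a query in a Bayesian network from separately learned sub-models, each of which supplies the distribution of some of the variables. We ask when the sub-models determine the answer. For three arbitrary sub-models of an arbitrary network, we prove that they do exactly when a linear system read off the graph has an integer solution. This can be tested in polynomial time, and the criterion extends to causal effects and experimental data. For four sub-models, we prove that the question is undecidable, even in two-layer networks with at most four parents per vertex. Three is therefore the largest number of sub-models that admits a complete algorithm. For directed convex sub-models we give a complete criterion however many there are.

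## I. Introduction

A large Bayesian network (BN) is often handled through its margins, either because the joint distribution is too expensive or because no single data set records every variable. Heng, Hu and Sun [1] develop this idea for *directed convex* (d-convex) clusters. They learn each cluster from local data, arrange the clusters in a tree, and discard the leaves that a query does not need.

Their pruning rule is a sufficient condition for a more basic property. Let $\mathcal G=(V,E)$ be a directed acyclic graph (DAG), and let $C_1,\dots,C_r,Q\subseteq V$. Do the margins on $C_1,\dots,C_r$ determine the margin on $Q$ throughout the model? If they do not, no local method can be exact. This paper studies the question without assuming convexity or a tree structure.

**Related work.** In causal inference the question is known as identification from multiple sources. Complete algorithms exist for one source [3]–[5], and for several sources that each record or control all observable variables [6], [7]. For sources that record different variables, Lee and Bareinboim [8] give a sufficient graphical criterion, Tikka et al. [9] search over do-calculus derivations, and Tabell et al. [10] give reductions that preserve identifiability. Kivva, Novik and Kiyavash [11] recently showed that do-calculus is incomplete for arbitrary margins. Undecidability is known for the different problem of conditional independence implication [12], [13]. We know of no earlier complete criterion for three arbitrary margins, and of no result locating the number of margins at which decidability fails.

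**Methods.** We replace the tables of one distribution by those of another, one group at a time, without changing the query. The groups come from the factorization of Tian and Pearl [3]. A group may be switched back later, as in Isbell's zigzags [14]. We also use perturbations of the uniform distribution, as Evans [15] does, and copies of a network, as in the inflation technique [16]. Our encoding of rewriting systems by walks adapts an idea of Wrochna [17].

**Main contributions.**

1. For three sub-models, determination is equivalent to the solvability of an integer linear system (Theorem 2). The same holds for a causal effect and three observational or experimental studies (Theorem 3).
2. For four sub-models, determination is undecidable (Theorem 4).
3. Any number of d-convex sub-models determine $Q$ exactly when they cover the families of its d-convex hull (Corollary 1).

Section II fixes notation. Section III proves the positive results and Section IV the negative one. Section V discusses their scope.

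## II. Preliminaries

### A. Basic Terminology

We write $pa(v)$ for the parents of $v$ and $fa(v)=pa(v)\cup\{v\}$ for its family. The set $An(Q)$ consists of $Q$ and its ancestors, $\mathcal G_A$ is the subgraph induced on $A$, and $\mathbf 1_A$ is the indicator vector of $A$. All state spaces $\mathcal X_v$ are finite. The model $\mathcal M(\mathcal G)$ consists of the distributions $P(x)=\prod_v P(x_v\mid x_{pa(v)})$, and $P_A$ is the margin of $P$ on $A$.

**Definition 1.** The sets $C_1,\dots,C_r$ *determine* $Q$ if, for all state spaces and all strictly positive $P,P'\in\mathcal M(\mathcal G)$, the equalities $P_{C_j}=P'_{C_j}$ for all $j$ imply $P_Q=P'_Q$.

Restricting the graph and the $C_j$ to $An(Q)$ does not change the answer (cf. [10]). Indeed, $P_{An(Q)}$ factorizes over $\mathcal G_{An(Q)}$, and a counterexample there extends by independent variables. Except when discussing interventions, we therefore assume $V=An(Q)$.

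### B. Blocks and Kernels

**Definition 2.** The *blocks* of $C\subseteq V$ are the connected components that remain after deleting from $\mathcal G$ every edge with tail in $C$. A block $K$ of $C$ is *usable* if $K\cap Q\subseteq C$.

A block is always considered together with the set $C$ that defines it. A *table system* $\theta$ consists of arbitrary functions $\theta_v:\mathcal X_{fa(v)}\to\mathbb C$. Its *value*, and its *kernel* on a block $K$ of $C$, are

$$
Z_\theta=\sum_{x_{V\setminus Q}}\prod_{v\in V}\theta_v,
\qquad
\kappa_K^\theta=\sum_{x_{K\setminus C}}\prod_{v\in K}\theta_v .
$$

The variables in $K\setminus C$ occur only in tables of $K$. If $\theta$ consists of the conditional probability tables of $P$, then $Z_\theta=P_Q$.

**Lemma 1** (Tian and Pearl [3]). *Let $\theta$ be the conditional probability tables of a positive $P\in\mathcal M(\mathcal G)$, and fix a topological order. For every block $K$ of $C$,*

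$$
\kappa_K^\theta=\prod_{v\in K\cap C}P\big(x_v\mid x_{\{u\in C:\,u<v\}}\big).
$$

*Proof.* For an initial segment $W$ of the order, $P(x_{C\cap W})=\sum_{x_{W\setminus C}}\prod_{v\in W}\theta_v$. This sum splits into one factor per block. Appending the next vertex $v$ changes only the factor of its own block. It multiplies the product by $P(x_v\mid x_{C\cap W})$ if $v\in C$, and by $1$ otherwise. ∎

## III. Local Inference from Three Sub-Models

### A. Reduction to Table Systems

Two table systems on the same state spaces are *matched* if their kernels agree on every usable block of every $C_j$. The first theorem removes positivity and normalization from the problem. It holds for every $r$.

**Theorem 1.** *The sets $C_1,\dots,C_r$ determine $Q$ if and only if $Z_\theta=Z_{\theta'}$ for all matched table systems $\theta,\theta'$.*

*Proof.* By Lemma 1, positive distributions with equal margins have matched tables. This proves sufficiency.

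Conversely, let $\theta,\theta'$ be matched with $Z_\theta\ne Z_{\theta'}$. Give each vertex of $Q$ one extra outgoing edge without a head, called *free*. Every vertex now has an outgoing edge. Let the new state $y_v\in\mathcal Y_v$ consist of $x_v$ and a *phase* $\sigma_e$, a cube root of unity, for every edge $e$ leaving $v$. Put

$$
\chi_v=\prod_{e\text{ leaving }v}\sigma_e\prod_{e\text{ entering }v}\bar\sigma_e,
\qquad
P(y_v\mid y_{pa(v)})=\frac{1+\eta\,\theta_v\chi_v+\eta\,\overline{\theta_v\chi_v}}{|\mathcal Y_v|}. \tag{1}
$$

These tables are normalized, and they are positive for small $\eta>0$. Define $P'$ from $\theta'$ with the same $\eta$.

Expand the product of the tables (1). Its terms are indexed by $\varepsilon\in\{0,1,-1\}^V$, according to whether the first, second or third summand is chosen at each vertex. The phase of an edge $u\to v$ has exponent $\varepsilon_u-\varepsilon_v$, and that of the free edge at $u$ has exponent $\varepsilon_u$.

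Marginalize onto $C=C_j$. Summing over the phases with tails outside $C$ removes a term unless $\varepsilon$ is constant on each block and zero on each unusable block. Summing a remaining term over $x_{V\setminus C}$ gives a product of usable kernels and their conjugates, times a factor independent of $\theta$. Hence $P_C=P'_C$.

Now multiply $P_Q$ by the conjugates of all free phases and sum over all remaining phases. Since every vertex has a directed path to $Q$, only $\varepsilon\equiv1$ survives. The result is $Z_\theta(x_Q)$ times a nonzero constant independent of $\theta$. Hence $P_Q\ne P'_Q$. ∎

For matched $\theta,\theta'$ and $U\subseteq V$, let $Z(U)$ be the value of the system that uses $\theta'$ on $U$ and $\theta$ elsewhere.

**Lemma 2** (Switching). *If $K$ is a usable block disjoint from $U$, then $Z(U)=Z(U\cup K)$.*

*Proof.* The variables in $K\setminus C$ lie outside $Q$ and occur only in tables of $K$. Sum over them first and use $\kappa_K^\theta=\kappa_K^{\theta'}$. ∎

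### B. The Integer Criterion

Let $\mathcal K_j$ be the set of usable blocks of $C_j$.

**Theorem 2.** *If $C_1,\dots,C_r$ determine $Q$, then there are integers $\lambda_{j,K}$ such that*

$$
\sum_{j=1}^r\ \sum_{K\in\mathcal K_j}\lambda_{j,K}\,\mathbf 1_K=\mathbf 1_V. \tag{2}
$$

*For $r\le3$ the converse holds.*

*Proof.* Suppose (2) has no integer solution. Then $\mathbf 1_V$ is nonzero in the quotient of $\mathbb Z^V$ by the subgroup generated by the $\mathbf 1_K$, so some character of this quotient is nontrivial on it. This gives complex numbers $\omega_v$ with $\prod_{v\in K}\omega_v=1$ for all usable $K$ and $\prod_{v\in V}\omega_v\ne1$. On one-point state spaces, $\theta_v=1$ and $\theta'_v=\omega_v$ are matched and have different values. By Theorem 1, $Q$ is not determined.

For the converse, take $r=3$, repeating a set if necessary. We must pass from $U=\emptyset$ to $U=V$ by switches. The difficulty is that a block can be added only when it is disjoint from $U$, and removed only when it is contained in $U$. We order the switches by rounding a continuous path.

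Let $n_j(v)=\lambda_{j,K}$ if $v\in K\in\mathcal K_j$, and let $n_j(v)=0$ if there is no such $K$. This is well defined because the blocks of $C_j$ are disjoint. By (2), $n_1(v)+n_2(v)+n_3(v)=1$.

Choose reals $\delta_j$ with $|\delta_j|<1/3$ and $\delta_1+\delta_2+\delta_3=0$, such that $1,\delta_1,\delta_2$ are linearly independent over $\mathbb Q$. For $0\le t\le1$, put

$$
f_j(v,t)=n_j(v)\,t+\frac{2-t}{3}+\delta_j .
$$

Then $f_1+f_2+f_3=2$ identically.

Call $t$ *critical for $j$* if some $f_j(v,t)$ is an integer. The slope $n_j(v)-1/3$ is nonzero, so there are finitely many such times. Each has the form $a+b\delta_j$ with $a,b$ rational and $b\neq0$. Hence no time is critical for two different indices.

At a noncritical time, the three fractional parts of $f_j(v,t)$ lie in $(0,1)$ and have an integer sum, which must be $1$ or $2$. Therefore

$$
h(v,t)=\sum_{j=1}^3\lfloor f_j(v,t)\rfloor\in\{0,1\}.
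$$

Let $U_t=\{v:h(v,t)=1\}$. Since $0<(2-t)/3+\delta_j<1$, we have $U_0=\emptyset$ and $U_1=V$, and $\lfloor f_j(v,t)\rfloor$ never changes if $n_j(v)=0$.

At a time critical for $j$, only the $j$th floor changes. It changes by $+1$ or by $-1$ on each of certain disjoint blocks $K\in\mathcal K_j$, and by the same amount throughout $K$. Both before and after, $h$ takes values in $\{0,1\}$. So in the first case $K$ was disjoint from $U_t$ and is added, and in the second it was contained in $U_t$ and is removed. Lemma 2 gives $Z(\emptyset)=Z(V)$, and Theorem 1 finishes the proof. ∎

**Example 1.** Take the chain $1\to2\to3\to4$ with $Q=\{1,4\}$ and sub-models on $\{1,3\}$, $\{2,3\}$ and $\{2,4\}$. No two of these margins can be glued along a d-separator. The usable blocks are $\{1\},\{2,3\}$ for the first, $\{3\}$ for the second, and $\{3,4\}$ for the third. Since

$$
\mathbf 1_V=\mathbf 1_{\{1\}}+\mathbf 1_{\{2,3\}}-\mathbf 1_{\{3\}}+\mathbf 1_{\{3,4\}},
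$$

the query is determined. In matrix form, $P_{14}=P_{13}P_{23}^{+}P_{24}$, where $^+$ denotes the pseudoinverse. Identities of this type are familiar from spectral learning [18].

### C. An Efficient Algorithm

> **Algorithm 1.** Determination by three sub-models
>
> **Input:** a DAG $\mathcal G$ and sets $C_1,C_2,C_3,Q$.
>
> 1. Restrict $\mathcal G$ and each $C_j$ to $An(Q)$.
> 2. For each $j$, delete the edges with tails in $C_j$ and list the components $K$ with $K\cap Q\subseteq C_j$.
> 3. Return **True** if (2) has an integer solution, and **False** otherwise.

**Proposition 1.** *Algorithm 1 is correct and runs in polynomial time.*

*Proof.* Correctness is Theorem 2. System (2) has $|V|$ equations, at most $3|V|$ unknowns, coefficients in $\{0,1\}$ and no sign constraints. It is solved in polynomial time by computing a Hermite normal form [19]. ∎

When the algorithm returns True, any positive distribution in $\mathcal M(\mathcal G)$ that fits the three margins gives the correct query.

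### D. D-Convex Sub-Models

We use three facts. A set $A$ is d-convex if and only if the d-separations of $\mathcal G$ among subsets of $A$ are exactly those of $\mathcal G_A$ [2]. Intersections of d-convex sets are d-convex, so $Q$ has a smallest d-convex superset, its *hull* [2]. Every DAG has a positive discrete distribution whose conditional independences are exactly its d-separations [20].

**Corollary 1.** *Let $C_1,\dots,C_r$ be d-convex, with $r$ arbitrary, and let $H$ be the hull of $Q$. They determine $Q$ if and only if every family of $\mathcal G_H$ lies in some $C_j$.*

*Proof.* Sufficiency holds because $P_H$ factorizes over $\mathcal G_H$.

For necessity, note that the sets $C_j\cap H$ are d-convex in $\mathcal G_H$, that the hull of $Q$ in $\mathcal G_H$ is $H$, and that counterexamples on $\mathcal G_H$ extend to $\mathcal G$. So we may assume $V=H$.

Let $K$ be a usable block of $C=C_j$, and put $A=V\setminus(K\setminus C)\supseteq Q$. By Lemma 1 and the d-convexity of $C$, every positive $P\in\mathcal M(\mathcal G)$ satisfies

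$$
P_A=\prod_{v\in K\cap C}P(x_v\mid x_{pa(v)\cap C})\prod_{v\notin K}P(x_v\mid x_{pa(v)}).
$$

Thus $P_A$ factorizes over $\mathcal G_A$. Choosing $P$ as in [20] shows that $A$ is d-convex, so $A=V$. Hence $K\subseteq C$, which forces $K=\{v\}$ with $fa(v)\subseteq C$. By (2), every vertex lies in such a block. ∎

### E. Experiments and Causal Effects

A *study* is a pair $(C,I)$ of disjoint vertex sets. It supplies, for all $x_I$,

$$
P(x_C\mid do(x_I))=\sum_{x_{V\setminus(C\cup I)}}\ \prod_{v\notin I}P(x_v\mid x_{pa(v)}).
$$

The query is now $P(x_Q\mid do(x_J))$ with $Q\cap J=\emptyset$, and determination is defined as before. Latent confounders are vertices that no study records. Let $D$ consist of $Q$ and its ancestors in $\mathcal G_{V\setminus J}$.

For a given study, call a vertex *hidden* if it lies outside $C\cup I$, and call an edge hidden if its tail is. The *blocks* are the components of $D$ under the hidden edges of $\mathcal G_D$. Adapting [4], a *hedge* for a block $K$ is a set $T$ with $K\subsetneq T\subseteq V\setminus I$ such that $T$ is connected by hidden edges and every vertex of $T\setminus K$ has a child in $T$. A block $K$ is *usable* if:

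- $K\cap I=\emptyset$ and $K\cap Q\subseteq C$;
- no hidden vertex outside $K$ has a child in $K$;
- $K$ has no hedge.

**Theorem 3.** *Three studies determine $P(x_Q\mid do(x_J))$ if and only if $\mathbf 1_D$ is an integer combination of the indicators of their usable blocks. This can be decided in polynomial time.*

The proof is in Supplementary Material S.1.

## IV. Undecidability for Four Sub-Models

**Theorem 4.** *No algorithm decides whether $C_1,C_2,C_3,C_4$ determine $Q$. This remains true when every vertex is a root or a sink, every sink has at most four parents, and $Q$ is the set of sinks.*

We first show that four margins can express the dynamics of a system of bits with three colours. We then encode a word problem in such a system.

### A. Guarded Systems

**Definition 3.** A *guarded system* is a finite set of *bits*. Each bit has a *site* in $\mathbb Z_9$ and a *colour* in $\{1,2,3\}$. Two bits are *neighbours* if their colours differ and their sites are at distance at most two. We write $N(x)$ for the neighbours of $x$.

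Each bit $x$ has a *guard*, which is a finite list of equations

$$
\Sigma A=\Sigma B+\gamma,\qquad \gamma\in\{0,1\}.
$$

Here $A$ and $B$ are disjoint subsets of $N(x)$, neither containing two bits of one colour, and $\Sigma A$ counts the bits of $A$ that are on. The guard *holds* if all its equations hold modulo $2$. The system is *homogeneous* if every $\gamma$ is $0$.

The *$m$-fold unrolling* has sites $\mathbb Z_{9m}$. Site $i$ carries copies of the bits of site $i\bmod 9$, and each guard refers to the copies within distance two.

A *run* in an unrolling starts with all bits off. It flips one bit at a time, only when the guard of that bit holds, and it keeps $|\Sigma A-\Sigma B|\le1$ for every equation of every guard. No guard involves its own bit, so every step can be undone.

**Definition 4.** A *certificate* gives each bit a finite, possibly empty, set of *on-labels*, in addition to the off-label $0$. It also specifies which pairs of labels are *compatible* for each pair of neighbours, with $(0,0)$ always compatible.

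A labelling of $N(x)$ is *admissible for $x$* if it is compatible on all neighbouring pairs in $N(x)$ and makes the guard of $x$ hold. We require the following for every such labelling:

> **(Balance)** The number of on-labels of $x$ compatible with it is one if $0$ is compatible with it, and zero otherwise.

In the certificates below, pairs not explicitly restricted are compatible.

### B. From Guarded Systems to Bayesian Networks

**Lemma 3.** *Take a homogeneous guarded system and a set $T$ of bits whose indicator satisfies every equation over the integers. One can construct an instance of the form in Theorem 4 with these properties.*

*(a) If, for all large $m$, some run in the $m$-fold unrolling ends with exactly the copies of $T$ on, then $Q$ is determined.*

*(b) If there is a certificate under which no compatible labelling has all of $T$ on, then $Q$ is not determined.*

*Proof.* Each bit becomes a root of the same colour. We add sinks of three types, and further roots of colour $4$.

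1. For each equation $\Sigma A=\Sigma B$ in the guard of $x$, add a root $y$ of colour $4$ and two sinks, with parent sets $\{x,y\}\cup A$ and $\{x,y\}\cup B$.
2. For each $x\in T$, add a sink whose only parent is $x$.
3. For each nonempty set of pairwise neighbouring bits, add a sink whose parents are these bits and a private root of colour $4$.

Each sink has at most one parent of each colour. Let $Q$ be the set of sinks. Let $C_j$ consist of the roots not of colour $j$ and the sinks that have a parent of colour $j$.

The usable blocks of $C_j$ are the singleton roots of other colours, and the *stars* formed by a root of colour $j$ and its children. So two table systems are matched exactly when they have equal root tables and equal kernels on all stars.

*(a)* Let $\theta,\theta'$ be matched, and fix $x_Q$. Place the new vertices of types 1 and 2 at the site of $x$, and those of type 3 at the site of one of their bits. Every edge then spans at most two steps along $\mathbb Z_9$. Unroll the network $m$ times, as for the bits, and give each copy the tables of its original.

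A root, its children and their parents lie within nine consecutive sites, so they are copies of distinct vertices. Each star equality therefore holds in the unrolled network. As in Lemma 2, if all children of a root use the same table system, we may switch them all without changing the value.

Give a sink *status* $0$ or $1$ according to whether it uses $\theta$ or $\theta'$. Starting from all statuses $0$, we follow the run and maintain two invariants:

- the statuses of the $A$-sink and $B$-sink of each equation differ by $\Sigma A-\Sigma B$;
- the status of a type 2 sink equals the value of its bit.

To flip a bit $e$ from $\beta$ to $1-\beta$, we first give all its children status $\beta$. A type 2 child already has it, and a type 3 child can be switched through its private root.

Consider an equation with a sink that is a child of $e$. If its difference is $0$, use $y$ to give both its sinks status $\beta$. This case includes all equations in the guard of $e$. Otherwise $e\in A\cup B$ and the difference is $\pm1$. The flip must then move the difference to $0$, which means that the child of $e$ already has status $\beta$. Now switch all children of $e$. Both invariants are preserved.

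At the end of the run all differences are $0$ and all type 2 sinks have status $1$. The roots of colour $4$ bring every other sink to status $1$. Thus the unrolled values of $\theta$ and $\theta'$ agree for all large $m$.

Group the sites into periods of nine. Each table involves roots from at most two consecutive periods. Multiplying one period's worth of tables therefore gives a matrix $W$, indexed by the root states of two consecutive periods, such that the $m$-fold value of $\theta$ is $\operatorname{tr}W^m$ for every $m\ge1$. Define $W'$ likewise.

Since $\operatorname{tr}W^m=\operatorname{tr}W'^m$ for all large $m$, a Vandermonde argument shows that $W$ and $W'$ have the same nonzero eigenvalues, with multiplicities. Hence $Z_\theta(x_Q)=\operatorname{tr}W=\operatorname{tr}W'=Z_{\theta'}(x_Q)$, and Theorem 1 applies.

*(b)* Let the states of a bit be its labels, with on-labels counting as $1$ in parities. Let roots of colour $4$ have states $0,1$, and let sinks have one state. All root tables equal $1$.

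At a sink of type 1 or 2, let $\theta$ be the indicator that the parents have even sum, and let $\theta'$ be the indicator that they have odd sum. At a sink of type 3, let both be the indicator that its bits are pairwise compatible.

The kernels agree on each star of colour $4$, by the substitution $y\mapsto1-y$.

For the star of a bit $x$, fix the states of all other roots. If two neighbouring bits in $N(x)$ are incompatible, a type 3 sink makes both kernels vanish. If an equation in the guard of $x$ fails, its two sinks make both kernels vanish. Otherwise Balance says that $x$ has equally many compatible labels of each parity. The parity factors of $\theta$ at one parity of $x$ equal those of $\theta'$ at the other, so the kernels agree.

The systems are thus matched. All terms are nonnegative and the all-zero state contributes $1$, so $Z_\theta\ge1$. A nonzero term of $Z_{\theta'}$ would be a compatible labelling with all of $T$ on, so $Z_{\theta'}=0$. Apply Theorem 1. ∎

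The next lemma allows constants in guards, and reduces the goal to turning on a single bit.

**Lemma 4.** *Take a guarded system whose equations all have the form $\Sigma A=\gamma$, and a bit $f$ of it. One can construct a homogeneous system and a set $T$ as in Lemma 3 with these properties.*

*(a) If, for all large $m$, each copy of $f$ is turned on by some run, then the hypothesis of Lemma 3(a) holds.*

*(b) If some certificate gives $f$ no on-label, then the hypothesis of Lemma 3(b) holds.*

*Proof.* Give each old bit $x$ two *companions* $x',x''$ at its site, with the other two colours and with guard $x=0$. For an old bit $e\in N(x)$, let $e^x$ be the companion of $e$ whose colour differs from that of $x$.

In the guard of $x$, replace each constant $1$ by $x'$. Add the equation $x'=x''$, and add $e=e^x$ for each $e$ occurring in the old guard.

At the site of $f$, add bits $T=\{t_1,t_2,t_3\}$ of distinct colours, where $t_2$ has the colour of $f$. Their guards are

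$$
t_1:\ \ t_3+f=t_2,\ \ f=f^{t_1};\qquad t_2:\ \ t_1=t_3;\qquad t_3:\ \ t_1=t_2 .
$$

The indicator of $T$ satisfies all equations over the integers.

*(a)* An old step that turns $x$ on is simulated by turning on $x',x'',x$ in this order. The reverse order turns it off.

Treat the copies of $T$ one after another. Turn on $t_2$, simulate a run that turns on the corresponding copy of $f$, turn on $t_1$ and then $t_3$, and undo the simulated run. All differences stay in $[-1,1]$, because the old run has $\Sigma A\le1$ and because $t_3\le t_2$ throughout.

*(b)* Give each old bit an extra on-label $*$, treated as $0$ in the old compatibility relations. Give each new bit one on-label. Require that an old on-label has both companions on, that $*$ has both companions off, and that no two bits of $T$ are on. We check Balance.

- For a companion of $x$, the guard says that $x$ is off, so both labels are compatible.
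- For an old bit with both companions off, only $0$ and $*$ are possible. They are both compatible or both incompatible.
- For an old bit $x$ with both companions on, $*$ is excluded. The equations $e=e^x$ show that no bit in its old guard has label $*$. Replacing $*$ by $0$ therefore gives an admissible labelling of the old system, and the old Balance applies.
- For $t_1$, the equation $f=f^{t_1}$ forces $f$ off, since its only on-label is $*$. So for each $t_j$ the other two bits of $T$ are equal, and hence both off. Both labels of $t_j$ are then compatible. ∎

### C. Encoding a Word Problem

Consider a finite alphabet $\Gamma$, a finite set $\mathcal R$ of relations between nonempty words, and two nonempty words $w,w'$. Call this input

- *equal* if $w=w'$ follows from $\mathcal R$;
- *separated* if some homomorphism $\varphi$ from $\Gamma^+$ to a finite semigroup $F$ respects $\mathcal R$ and has $\varphi(w)\neq\varphi(w')$.

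By a theorem of Gurevich [21] (see also [22]), these two classes are recursively inseparable. That is, no algorithm that always halts accepts every equal input and rejects every separated one.

Let $\Pi$ be the monoid with generators $\Gamma\cup\{\vdash,\dashv,o,z\}$ and relations

$$
\mathcal R,\qquad oo=o,\qquad o={\vdash}\,w\,{\dashv},\qquad z={\vdash}\,w'\,{\dashv}.
$$

For an equal input, $o=z$ in $\Pi$.

For a separated input, $\Pi$ acts on the right by partial maps on the finite set $F^1\cup\{\lambda_0\}$, where $F^1$ is $F$ with an identity adjoined. The generators in $\Gamma$ act on $F^1$ by multiplication through $\varphi$. The only other transitions are

$$
\lambda_0\cdot{\vdash}=1,\qquad \varphi(w)\cdot{\dashv}=\lambda_0,\qquad \lambda_0\cdot o=\lambda_0 .
$$

In particular $z$ is nowhere defined, and all relations hold.

**Lemma 5.** *One can construct a finite digraph $\mathcal H$, with arcs labelled by words and with distinguished vertices $s,o,z$, such that:*

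*(i) Two walks of length two with the same ends have labels that are equal in $\Pi$.*

*(ii) All four arcs within $\{s,o\}$ are present. Arcs leaving $s$ or $o$ have label $o$, and arcs leaving $z$ have label $z$.*

*(iii) For an equal input and all large $N$, the constant closed walk of length $N$ at $o$ can be transformed into one that has $z$ at any prescribed position. Each step changes one vertex and gives a closed walk avoiding $s$.*

*Proof.* Let $\ell$ bound the lengths of the sides of all relations of $\Pi$. A *letter* is a word of length at most $\ell$, possibly empty. A *rule* is a quadruple of letters $\rho=(a,b,c,d)$ such that $ab$ and $cd$ coincide or differ by one application of a relation. The *symbols* are the letters, together with two new objects $\rho^-,\rho^+$ for each rule.

The vertices of $\mathcal H$ are the symbols, a vertex $s$, and *connectors* $\langle L\mid R\rangle$. Such a connector has an arc from each symbol in $L$ and an arc to each symbol in $R$. For all letters $l,r$ and all rules $\rho$, the connectors are:

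- the plain connector $\langle l\mid r\rangle$;
- the outer connectors $\langle l\mid a,\rho^-\rangle$, $\langle l\mid c,\rho^-\rangle$, $\langle b,\rho^+\mid r\rangle$ and $\langle d,\rho^+\mid r\rangle$;
- the inner connectors $k_1=\langle a,\rho^-\mid b\rangle$, $k_2=\langle\rho^-\mid b,\rho^+\rangle$, $k_3=\langle c,\rho^-\mid\rho^+\rangle$ and $k_4=\langle c\mid d,\rho^+\rangle$.

An arc leaving a letter is labelled by that letter. The arcs from $\rho^-$ to $k_1,k_2,k_3$ have labels $a,a,c$. The arcs from $k_2,k_3,k_4$ to $\rho^+$ have labels $b,d,d$. All other arcs so far have the empty label. Finally, add the four arcs within $\{s,o\}$, labelled $o$. This gives (ii).

For (i), first consider walks through a connector. From a letter $l$ the label is $l$, except that from $c$ to $\rho^+$ it is $cd$. From $\rho^-$ to $b$ it is $a$. From $\rho^-$ to $\rho^+$ it is $ab$ or $cd$, and these are equal in $\Pi$. From $\rho^+$ it is empty.

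Next consider two distinct walks between the same two connectors. Their middle vertices are a letter $e$ and one of $\rho^\pm$, and the list shows that both walks have label $e$.

A walk with two added arcs has label $oo=o$, as does every walk of length two with the same ends. A walk with exactly one added arc has a connector at exactly one end. Its middle vertex must be $o$, so it is determined by its ends.

For (iii), replace every second vertex of a long segment by $\langle o\mid o\rangle$. This produces a row of letters separated by plain connectors. Between letters $l$ and $r$, a rule is applied through the steps

$$
(a,b)\to(\rho^-,b)\to(\rho^-,\rho^+)\to(c,\rho^+)\to(c,d).
$$

Before step $j$, put $k_j$ in the middle and the matching outer connector on the side that changes. Afterwards restore plain connectors.

The rules reduce the interior of the row to a single $o$ and empty letters. They also move generators between adjacent letters and apply relations. So, when the row is long enough, they reproduce a derivation of $z$ from $o$. Rotating the construction places $z$ at any position. ∎

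**Lemma 6.** *One can construct a guarded system with equations $\Sigma A=\gamma$, and a bit $f$, that satisfy the hypothesis of Lemma 4(a) for an equal input and that of Lemma 4(b) for a separated input.*

*Proof.* List the vertices of $\mathcal H$ as $a_1,\dots,a_k$. Site $i$ has a *vertex bit* $e_{i,a}$ for each vertex $a$, all of colour $i\bmod3$. It also has *gates* $g_{i,1},\dots,g_{i,k+1}$, which alternate between the other two colours. The guards are as follows.

- For $g_{i,j}$: the equation $g_{i,j-1}+e_{i,a_j}=1$, with nonexistent terms omitted.
- For every $e_{i,a}$: all gates at site $i$ are off.
- For $e_{i,s}$, in addition: $e_{i',b}=0$ whenever $i'\in\{i\pm1,i\pm2\}$ and $b\notin\{s,o\}$.
- For $e_{i,a}$ with $a\ne s$, in addition: $e_{i-1,b}=0$ unless $b\to a$, and $e_{i+1,b}=0$ unless $a\to b$. Also, for each $i'\in\{i-2,i-1,i+1\}$, the one of $g_{i',k},g_{i',k+1}$ whose colour differs from that of $e_{i,a}$ is on.

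Let $f=e_{0,z}$.

*Equal input.* Represent a closed walk by one vertex bit on at each site. If $e_{i,a_p}$ is the bit at site $i$, the gates $g_{i,p},\dots,g_{i,k+1}$ can be turned on in order and off in reverse order. To change the vertex at site $i$, turn on these gates at $i-2$, $i-1$ and $i+1$, turn off the old bit, turn on the new one, and turn the gates off again. No equation ever has two of its bits on.

Begin by turning on every $e_{i,s}$. Replace each $s$ by $o$, and then follow Lemma 5(iii). For large $m$ this turns on any prescribed copy of $f$.

*Separated input.* We use the action of $\Pi$ to build a certificate.

The on-labels of $e_{i,a}$ are the points that lie both in the range of an arc entering $a$ and in the domain of an arc leaving $a$. By Lemma 5(ii), $z$ has none, while $s$ and $o$ have only $\lambda_0$. For $d\in\{1,2\}$, on-labels $\lambda$ of $e_{i,a}$ and $\mu$ of $e_{i+d,b}$ are compatible if some walk of length $d$ from $a$ to $b$ sends $\lambda$ to $\mu$. By Lemma 5(i), every such walk then does so.

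The on-labels of $g_{i,j}$ are the indices $p\le\min(j,k)$. Label $p$ requires $e_{i,a_p}$ to be on, and $e_{i,a_q}$ to be off for $p<q\le\min(j,k)$.

In every admissible labelling the off-label is compatible. For a gate this always holds. For a vertex bit it holds because the gates at its site are off. It remains to show that exactly one on-label is compatible.

For $g_{i,j}$, either $e_{i,a_j}$ or $g_{i,j-1}$ is on. In both cases some $e_{i,a_p}$ with $p\le j$ is on. The largest such $p$ is the unique compatible label.

For $e_{i,s}$, every neighbouring vertex bit that is on represents $s$ or $o$ and has label $\lambda_0$. So $\lambda_0$ is compatible.

For $e_{i,a}$ with $a\neq s$, the three gates ensure that each of the sites $i-2$, $i-1$ and $i+1$ has a vertex bit on. Choose any such bits, representing vertices $u,l,r$ with labels $\lambda_u,\lambda_l,\lambda_r$. The guard gives $l\to a\to r$. Since $\lambda_l$ and $\lambda_r$ are compatible, this walk sends $\lambda_l$ to $\lambda_r$. Its intermediate point $\mu$ is an on-label of $e_{i,a}$, and it is the only one compatible with $\lambda_l$.

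By construction $\mu$ does not depend on the choice of $u$ or $r$. It is also the image of $\lambda_u$ under $u\to l\to a$, so by Lemma 5(i) it does not depend on $l$. Hence $\mu$ is compatible with all bits at sites $i-2$, $i-1$ and $i+1$. A vertex bit that is on at $i+2$ is compatible with $\lambda_r$, and therefore with $\mu$. This proves Balance, and $f$ has no on-label. ∎

*Proof of Theorem 4.* Lemmas 6, 4 and 3 effectively transform an input $(\Gamma,\mathcal R,w,w')$ into an instance with four sub-models. Its query is determined if the input is equal, and is not determined if the input is separated. A decision algorithm would contradict Gurevich's theorem. ∎

**Corollary 2.** *For four sub-models, no sound and recursively enumerable calculus derives every determined query. No computable function of the instance bounds the state spaces needed for a counterexample.*

*Proof.* For fixed state spaces, the existence of a counterexample is a first-order statement over the reals, and so is decidable by Tarski's theorem. A computable bound would therefore decide determination. So would a complete calculus, run in parallel with a search over all state spaces. ∎

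## V. Conclusion and Discussion

The question of whether local sub-models determine a query has a sharp threshold. With three sub-models, integer linear algebra answers it in polynomial time. With four, no algorithm answers it. Since a margin is a study with no intervention, the same threshold holds for causal identification from studies that record different variables.

The results also explain the role of convexity in [1]. On the hull of the query, every usable block of a d-convex sub-model is a single vertex. The overlaps that produce both Example 1 and Theorem 4 then disappear.

Two limitations remain. First, our criteria concern all positive distributions on all finite state spaces. Prescribed cardinalities or rank assumptions can determine further queries. Second, Algorithm 1 decides whether the answer is unique, but it does not evaluate the answer. Efficient and numerically stable estimators for the queries that it accepts are a natural next step.

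## Supplementary Material

### S.1. Proof of Theorem 3

Table systems are now indexed by $D$, with value $Z_\theta=\sum_{x_{D\setminus Q}}\prod_{v\in D}\theta_v$. For probability tables this value is the query. Kernels sum over the hidden variables of a block.

Lemma 2 holds unchanged, and the blocks of one study are disjoint. The proof of Theorem 2 therefore applies with $D$ in place of $V$, once we have extended Theorem 1. We do so in two steps.

**Step 1: usable blocks are computable and their kernels are determined.** Let $K$ satisfy the first two conditions for usability. Start with $T=V\setminus I$, whose kernel $\sum_{x_{T\setminus C}}\prod_{v\in T}\theta_v$ is the distribution supplied by the study. Following [3], repeat two operations for as long as they shrink $T$.

- Delete a vertex of $T\setminus K$ that has no child in $T$. The new kernel is a margin of the old one.
- Replace $T$ by its component containing $K$ under hidden edges. The new kernel is determined by Lemma 1, applied to $\mathcal G_T$ with the outside parents held fixed.

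Every hedge for $K$ remains inside $T$, and the final $T$ is either $K$ or a hedge. This tests usability in polynomial time. It also shows that models agreeing on the studies have matched tables.

**Step 2: matched systems with different values give a counterexample.** Put phases on all edges with head in $D$ and on the free edges at $Q$. Define $\chi_v$ for $v\in D$ as in (1).

For each study and each of its blocks $K$ that fails only the last usability condition, choose a hedge $T$ and add a *layer* $L=(K,T)$. This layer has a sign $\pm1$ on every edge of $\mathcal G_T$, stored in the state of the tail. Let $\psi^L_v$ be the product of its signs on the edges at $v$. Choose reals $\alpha_v^L$, for $v\in K$, with

$$
\prod_{v\in K}\alpha^L_v=-2^{-|T\setminus K|}.
$$

Define

$$
P(y_v\mid y_{pa(v)})=\frac1{|\mathcal Y_v|}\prod_{L:\,v\in T\setminus K}\Big(1+\tfrac12\psi^L_v\Big)\cdot\Big(1+2\eta\operatorname{Re}(\theta_v\chi_v)\prod_{L:\,v\in K}(\alpha^L_v+\psi^L_v)\Big),
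$$

where the last factor is omitted for $v\notin D$. Summing first over outgoing phases and then over outgoing signs shows that these tables are normalized. They are positive for small $\eta$. Define $P'$ from $\theta'$ in the same way.

Expand in $\varepsilon$ as in Theorem 1, with $\varepsilon_v=0$ outside $D$ and at intervened vertices. Each term is a product of a part involving $\theta$ and the phases, and one part for each layer. The layer parts are the same for $P$ and $P'$.

Fix a study. After summing over the hidden phases, $\varepsilon$ is constant on blocks and zero on every block that fails one of the first two usability conditions. Suppose $\varepsilon\ne0$ on a block $K$ that fails only the third. The part belonging to its layer is

$$
\prod_{v\in T\setminus K}\big(1+\tfrac12\psi^L_v\big)\prod_{v\in K}(\alpha^L_v+\psi^L_v).
$$

Expand it according to the set $S\subseteq T$ of vertices at which $\psi^L_v$ is chosen. Since $T$ is connected by hidden edges, averaging over hidden signs leaves only $S=\emptyset$ and $S=T$. Their sum is $\prod_K\alpha^L_v+2^{-|T\setminus K|}=0$. So only usable kernels contribute, and $P$ and $P'$ agree on the study.

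Under $do(y_J)$, multiply the distribution on $Q$ by the conjugates of the free phases, and average over all phases and signs with tails outside $J$. Only $\varepsilon\equiv1$ on $D$ survives. We claim that each layer contributes $\prod_K\alpha_v^L\neq0$.

A surviving set $S$ lies in $T\setminus J$, and contains both ends or neither end of every edge of $\mathcal G_T$ with tail outside $J$. Suppose $S\neq\emptyset$. Following children from a vertex of $S$ leads within $S$ to $K$. Hence every vertex of $S$ lies in $D$, and $K\subseteq S$ because $K$ is connected.

Some hidden edge joins $K$ to a vertex $u\in T\setminus K$. By the second usability condition it points from $K$ to $u$. Thus $u\in S\subseteq D$, which puts $u$ in the block $K$, a contradiction. So $S=\emptyset$, proving the claim.

The query therefore determines $Z_\theta$ up to a nonzero factor common to both models. Hence $P$ and $P'$ differ on the query. This extends Theorem 1 and completes the proof. ∎
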